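# Minimax Rates for Combining a Model with a Critic in Smooth Off-Policy Evaluation

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based value expansion rests on the premise that a dynamics model and a critic, fitted to the same replay data, need fewer samples together than either needs alone. We establish this premise for policy evaluation in smooth problems and determine the size of the gain. We consider deterministic decision processes with continuous states and actions on a torus, a fixed smooth policy, and uniformly sampled replay data. When the dynamics and reward have $p$ derivatives and the value function has $q\ge2$, we find the minimax sample complexity up to logarithms, jointly in the accuracy and the horizon. For $2\le p<q$ it is polynomially smaller than under either smoothness assumption alone, and a one-step expansion anchored at real transitions attains it. In a long-horizon regime, we also determine what exact rollouts of each depth would save.

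## 1 Introduction

A replay buffer can be turned into a value estimate in two ways. A model-based method fits the dynamics and reward, and relies on their regularity to generalize. A model-free method fits a critic to the Bellman equation, and relies on the regularity of the value function.

Model-based value expansion (MVE; Feinberg et al., 2018) does both, by training the critic on targets that the model imagines. Its purpose is to save real samples. Its error bound, however, takes the errors of the model and the critic as given, so it does not say whether any samples are saved. There is reason for doubt, because the model is fitted to data that the critic already has. Jin et al. (2018) pointed out the lack of theory for such hybrids.

We ask *how many real transitions are needed when both kinds of regularity are present, and whether this is fewer than the better kind requires alone*. We answer the question for a fixed smooth policy and uniform replay data, in a deterministic problem with $d$ state and $m$ action dimensions. The dynamics and reward have $p$ derivatives and the value function has $q$. For example, take $d=4$, $m=2$, $p=2$ and $q=4$. With accuracy $\epsilon$ and horizon $T=1/(1-\gamma)$, the minimax sample sizes are as follows, up to logarithms.

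| What is known | Samples |
|---|---|
| Smooth model (value function with two derivatives) | $T^3/\epsilon^3$ |
| Smooth value function (Lipschitz model) | $T^4/\epsilon^3$ |
| Both | $(T/\epsilon)^{9/4}+T^{5/2}/\epsilon^2$ |

The gain has two sources. A learned model can move a real transition from the logged action to the policy's action, which makes off-policy data nearly on-policy. Smooth dynamics also limit how much bootstrapping amplifies the critic's error. This second effect turns a horizon exponent of $d/2$ into $d/(p+1)$.

Our contributions are:

- An anchored form of value expansion, with an error bound in terms of the sample size (Sec. 3).
- Upper and lower bounds on the sample complexity that match up to logarithms, for all $d$, $m$ and all integers $p\ge1$, $q\ge2$ (Sec. 4.1).
- Matching bounds for exact depth-$H$ rollouts at long horizons (Sec. 4.2), and for noisy data when $p\le q$ and $q>d/2$ (Sec. 4.3).

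## 2 Background

States lie in $\mathcal S=\mathbb T^d$ and actions in $\mathcal A=\mathbb T^m$, where $\mathbb T=\mathbb R/\mathbb Z$, $d\ge1$ and $m\ge0$. Put $D=d+m$. The case $m=0$ describes data in which every logged action is the policy's own.

A Markov decision process (MDP) consists of unknown dynamics $f:\mathcal S\times\mathcal A\to\mathcal S$ and an unknown reward $r$. The discount is $\gamma\in[1/2,1)$. For a known deterministic policy $\pi$, write $f^\pi(s)=f(s,\pi(s))$ and $r^\pi(s)=r(s,\pi(s))$. The value function is the bounded solution of
$$V^\pi=r^\pi+\gamma V^\pi\circ f^\pi .$$

The replay buffer holds transitions $(s_i,a_i,r_i,s_i')$, where the pairs $(s_i,a_i)$ are independent and uniform. A known sampling density that is bounded above and away from zero gives the same rates, by rejection sampling in either direction.

### 2.1 Model-Based Value Expansion

Given a model $(\hat f,\hat r)$ and a critic $\hat V$, MVE runs $\pi$ in the model for $H$ steps and forms
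$$\hat V_H(s_0)=\sum_{t<H}\gamma^t\hat r_t+\gamma^H\hat V(\hat s_H).$$
Feinberg et al. (2018) bound its error by a model term and a discounted critic term. The critic term is measured at imagined states, where the critic was not trained. They call this problem distribution mismatch.

Training everywhere has its own cost. A critic that equals its expansion at every state is the value function of the model, whatever $H$ is, and so it inherits all of the model's bias.

### 2.2 Smoothness and Sample Complexity

Let $\|\cdot\|$ be the supremum norm and $|\cdot|$ the Euclidean norm. For a $C^k$ function, put $[g]_k=\max_{1\le|\alpha|\le k}\|\partial^\alpha g\|$. For maps into a torus, this is computed coordinatewise on a lift. Fix integers $p\ge1$ and $q\ge2$, assume $\pi\in C^p$, and define
$$\mathcal M_{p,q}=\{(f,r):\ [f]_p\le2,\ [r]_p\le1,\ [V^\pi]_q\le1\}.$$

The *sample complexity* of a class is the least number of transitions for which some estimator achieves $\|\hat V-V^\pi\|\le\epsilon$ with probability at least $3/4$ on each MDP in the class. We write
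$$\eta=\epsilon(1-\gamma),\qquad \Lambda=\log(1/\eta).$$
The positive constants $c$, $C$ and $\epsilon_0$ depend only on $d,m,p,q$ and $[\pi]_p$. The values of $c$ and $C$ may change between occurrences.

## 3 Anchored Value Expansion

Split the buffer into two halves of size $n$. On the first half, fit any model with $[\hat f]_p\le2$ and $[\hat r]_p\le1$ that reproduces the observations exactly. The true MDP is one such model. We use the fitted model only to predict the effect of changing the action.

**Definition 3.1 (Anchored Value Expansion).** For a transition in the second half, the anchored expansion of a critic $V$ is
$$\tilde V_i=r_i+\hat r^\pi(s_i)-\hat r(s_i,a_i)+\gamma V\big(s_i'+\hat f^\pi(s_i)-\hat f(s_i,a_i)\big).$$

Write $b=a-\pi(s)$ for the action offset. Partition $\mathcal S$ into cubes of side $w$, where $1/w\ge4$ is an integer. A *box* is the product of a cube with the offsets $[-\tau,\tau]^m$, where $\tau\le w$. When $m=0$ we set $\tau=0$ and $(2\tau)^m=1$.

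In each box, regress the errors $V(s_i)-\tilde V_i$ by least squares on the polynomials in $(s,b)$ of degree less than $q$ in each coordinate. Let $\operatorname{Res}_V(s)$ be the fitted value at $(s,0)$. We call $V$ *$\xi$-consistent* if
$$[V]_q\le1\quad\text{and}\quad\|\operatorname{Res}_V\|\le\xi .$$

### 3.1 Value Estimation Error

Suppose the first half has spacing $h$. The model then has error of order $h^p$, and its gradient has error of order $h^{p-1}$. An anchored target inside a box is therefore wrong by only $O(\tau h^{p-1})$. The regression averages these errors and leaves a bias of $O(\tau^p)$.

Bootstrapping needs more care. Let $u=V-V^\pi$. The regression weights have both signs, so a weighted average of $u$ over next states can exceed $\max u$. The discount absorbs an excess of only $(1-\gamma)\|u\|$.

To bound the excess, replace the dynamics in a box by their Taylor polynomial. This moves each next state by $O(w^p)$. If $u$ is well below its maximum at the next states, the move is harmless. If $u$ is near its maximum there, then its gradient is small, and the move changes $u$ by only $O(w^{p+1})$. Lemma A.2 makes this argument precise.

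**Theorem 3.1 (Value Estimation Error).** *Let $p\le q$ and let the MDP lie in $\mathcal M_{p,q}$. Let $n\ge2$, and put $h=(\log n/n)^{1/D}$ and $k=nw^d(2\tau)^m$. For a sufficiently large constant $C_0$, suppose $k\ge C_0\log n$ and set*
$$\xi=C_0\Big(\tau^p+\tau h^{p-1}\sqrt{\log n/k}\Big).$$
*With probability at least $1-1/n$, the function $V^\pi$ is $\xi$-consistent, and every $\xi$-consistent $\hat V$ satisfies*
$$\|\hat V-V^\pi\|\le C\,\frac{\xi+w^q}{1-\gamma}+C\Big(\frac{w^{p+1}}{1-\gamma}\Big)^{q/2}.\tag{1}$$

*Proof.* The proof is in Appendix A.

The theorem does not require Bellman backups to preserve the critic class. It also allows dynamics that separate nearby trajectories exponentially fast.

### 3.2 Implementation

The bound (1) determines how fine the cubes must be. Define
$$\ell_0=\eta^{1/p},\qquad \ell_1=\eta^{1/\max(p,q)},\qquad \ell_2=\big(\epsilon^{2/q}(1-\gamma)\big)^{1/(p+1)},\qquad \ell=\min(\ell_1,\ell_2).$$
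Here $\ell_0$ is the resolution that a model needs on its own, and $\ell$ is the resolution in the state that suffices when a critic is also available. With $\mu=\min(m,2)$, define
$$N=N_{p,q}=\ell_0^{-D}\Big(\frac{\ell_0}{\ell}\Big)^{d\theta},\qquad \theta=\frac{D}{D+\mu(p-1)}.\tag{2}$$

Put $h_*=N^{-1/D}$ and $\tau_0=\eta h_*^{1-p}$. For $\epsilon<1$ we have $\ell_2\ge\eta^{1/(p+1)}$, and hence $\ell\ge\ell_0$. Also $(h_*/\ell_0)^{D+\mu(p-1)}=(\ell/\ell_0)^d$. It follows that
$$\eta\le\tau_0\le\ell_0\le h_*\le\ell,\qquad N\,\ell^d\,\tau_0^{\mu}\,\ell_0^{m-\mu}=1.\tag{3}$$

> **Algorithm 1.** Fix a small constant $c_1$.
>
> 1. Fit $(\hat f,\hat r)$ to the first half of the buffer.
> 2. If $p>q$, return the value function of $\pi$ in the fitted model.
> 3. Otherwise, choose $w\in[c_1\ell,2c_1\ell]$ with $1/w$ an integer. Set $\tau=c_1\tau_0$ if $m=1$, and $\tau=c_1\ell_0$ if $m\ge2$.
> 4. Return any $\xi$-consistent critic, with $\xi$ as in Theorem 3.1. Return zero if there is none.

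The last step is a convex feasibility problem, since $\operatorname{Res}_V$ is affine in $V$. We count only samples and make no claim about running time.

## 4 Results

We address three questions:

- Do a model and a critic together need fewer samples than either alone?
- How much more would deeper rollouts save if they were exact?
- Does the gain survive noise?

### 4.1 Sample Complexity

**Theorem 4.1 (Sample Complexity).** *For $\epsilon\le\epsilon_0$ and $\gamma\in[1/2,1)$, the sample complexity $n^*$ of $\mathcal M_{p,q}$ satisfies*
$$c\,N_{p,q}/\Lambda^2\le n^*\le C\,N_{p,q}\,\Lambda .$$
*Algorithm 1 attains the upper bound. The lower bound holds even for estimating the value of one given state.*

*Proof.* The proof is in Appendix B.

Two special cases describe the pure approaches. For $p\ge2$,
$$N_{p,2}=N_{p,p}=\eta^{-D/p},\qquad N_{1,q}=\epsilon^{-d/q-m}(1-\gamma)^{-d/2-m}.$$
Up to logarithms, a guarantee that assumes only $p$ derivatives of the model must pay the first amount. So must one that assumes only $p$ derivatives of $Q^\pi=r+\gamma V^\pi\circ f$, since this holds throughout $\mathcal M_{p,p}$. A guarantee that assumes only $q$ derivatives of $V^\pi$ must pay the second.

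**Corollary 4.2.** *If $2\le p<q$ and $m\ge1$, then*
$$N_{p,q}\le\eta^{\,c}\min(N_{p,2},N_{1,q}).$$
*For $m=0$, the same holds with $(1-\gamma)^c$ in place of $\eta^c$.*

The formula is simplest when $m=0$. Then, within a factor of two,
$$N_{p,q}=\big(\epsilon(1-\gamma)\big)^{-d/\max(p,q)}+\big(\epsilon^{2/q}(1-\gamma)\big)^{-d/(p+1)}.$$
The first term is the cost of interpolation, and the smoother of the two objects determines it. The second is the cost of distribution mismatch. Its horizon exponent depends on the smoothness of the model alone, and no further smoothness of the critic lowers it.

With actions, the exponent $\theta$ changes form at $m=2$. For $m=1$ it is best to use the few transitions whose actions are nearly on-policy. For $m\ge3$ it is better to average many that are farther away.

### 4.2 Oracle Dynamics

Feinberg et al. (2018) study the effect of depth by replacing the learned model with the true one. To analyze this experiment, suppose that each replay state $s_i$ comes with the exact $H$-step rollout of $\pi$ from $s_i$, including its rewards. Let $n_H^*$ be the resulting sample complexity of $\mathcal M_{p,q}$, counting only real transitions.

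We consider the regime $\ell_2\le\ell_1$, where distribution mismatch is the larger cost. This always holds for $p=1$. For $p\le q-2$, it holds once the horizon is long enough in terms of $\epsilon$.

**Theorem 4.3 (Oracle Rollouts).** *Let $\epsilon\le\epsilon_0$, $\ell_2\le\ell_1$ and $H\ge1$. Put $L_H=\max\{\ell_2,\ \epsilon^{1/q}\sqrt{1-\gamma^H}\}$. Then*
$$c\,L_H^{-d}\le n_H^*\le C\,L_H^{-d}\Lambda .$$

*Proof.* The proof is in Appendix C.

The first exact step removes the dependence on the action dimension. Further steps save at most a logarithmic factor until the depth reaches
$$H_*=\ell_2^{\,1-p}.$$
Beyond that depth the cost falls as $(H/H_*)^{-d/2}$, and it levels off when $H$ is of order $1/(1-\gamma)$.

The critical depth is the spacing $\ell_2$ of the data divided by the one-step error $\ell_2^p$ of a model fitted at that spacing. In this regime, then, smooth dynamics are worth as much as exact rollouts to the depth at which the one-step errors would add up to the spacing.

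### 4.3 Stochastic Dynamics

Now let $s_i'=f_{\omega_i}(s_i,a_i)$. The $\omega_i$ are independent draws from an unknown law, independent of the pairs $(s_i,a_i)$, and $[f_\omega]_p\le2$ for every $\omega$. Rewards are observed with independent standard Gaussian noise. As before, $[r]_p\le1$ and $[V^\pi]_q\le1$.

**Theorem 4.4 (Noisy Data).** *If $p\le q$, $q>d/2$ and $\epsilon\le\epsilon_0$, the sample complexity of this class lies between $cN'$ and $CN'\Lambda$, where*
$$N'=\eta^{-2-m/p}\,\ell^{-d}.$$

*Proof.* The proof is in Appendix D.

The same resolution $\ell$ appears, so the two smoothness assumptions still combine. In this setting, and also when $m=0$ and $p\le q$, our estimator does not need the fitted model. The smoothness of the dynamics enters through its analysis. Our separations therefore compare assumptions about the environment, and they do not show that an algorithm must store a model.

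## 5 Related Work

Three lines of work bear on our question: (1) value expansion and short rollouts, (2) separations between model-based and model-free learning, and (3) statistical limits of off-policy evaluation.

(1) Feinberg et al. (2018) and Janner et al. (2019) bound the effect of short rollouts in terms of a given model error. Buckman et al. (2018) weight rollout depths by estimated uncertainty. These works do not determine a sample complexity. Van Hasselt et al. (2019) argue that replay often matches a learned model, and Palenicek et al. (2023) find empirically that oracle rollouts give diminishing returns. Theorem 4.3 identifies two ranges of depth in which the worst-case return is negligible.

(2) Tu and Recht (2019) and Sun et al. (2019) give problems on which model-based methods need fewer samples than model-free methods. Dong et al. (2020) show that simple dynamics can have complicated value functions. These results compare the two approaches with each other. We know of no earlier minimax rate in which the smoothness of the model and that of the value function combine to beat both.

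(3) Analyses of fitted value iteration usually require the critic class to be nearly closed under Bellman backups (Munos and Szepesvári, 2008). Chen and Qi (2022) obtain the classical nonparametric rates for $Q^\pi$, assuming bounded transition densities and an absolutely continuous target policy. Kallus and Uehara (2020) treat deterministic policies by kernel smoothing, and Mou et al. (2023) give minimax rates for such policies in bandit problems.

The closest lower bound is due to Zanette (2021). With $d$ linear features, he shows that bootstrapping can hide all information in a small spherical cap, which forces order $(1-\gamma)^{-(d-1)/2}$ queries for fixed $d$. Our drift construction uses this idea, and the exponent $d/2$ at $p=1$ is its nonparametric counterpart. The new content is at $2\le p<q$, where we determine how small a region smooth dynamics can hide.

Finally, several of our tools are borrowed. Correcting a model by a real transition appears in Abbeel et al. (2006) and Fröhlich et al. (2022). Averaging the residual of an interpolant goes back to Bakhvalov (1959). Combining unusually close design points with a coarser polynomial fit is used for variance estimation by Dobriban et al. (2026) and Aronow and Lopatto (2026). Lemma A.2 extends the stability of nonnegative averaging (Gordon, 1995) to signed weights, using the gradient inequality of Glaeser (1963).

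## 6 Conclusion

For smooth deterministic problems with uniform replay data, we have determined up to logarithms how many transitions policy evaluation requires. When $2\le p<q$, the smoothness of the model and that of the critic together save a polynomial factor over either alone. One anchored step collects the whole saving, so deeper rollouts in a model fitted to the same buffer cannot improve the rate.

The results assume a fixed policy, non-adaptive data and a state space without boundary, and the constants depend on the dimension. An online learner could sample the hidden regions of our lower bounds directly. The corresponding rates for online data, for an unknown replay density and for policy optimization remain open.

## A Value Estimation Error Theorem

In all proofs we use the coordinates $z=(s,b)$, with $b=a-\pi(s)$. The points $z_i$ remain independent and uniform, and bounds on derivatives up to order $p$ change by constant factors. We lift functions on a torus to Euclidean space when convenient.

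We use the Landau–Kolmogorov inequality along lines. If $g$ is a real $C^J$ function on a torus and $1\le j\le J$, then its derivative of order $j$ in any unit direction has absolute value at most
$$C\,\|g\|^{1-j/J}\,[g]_J^{\,j/J}.\tag{4}$$

**Lemma A.1 (Model error).** *Suppose every point of $\mathbb T^D$ is within $h\le c$ of the first half of the data. Let $e$ be $r-\hat r$, or a coordinate of $f-\hat f$ represented in $(-\frac12,\frac12]$. Then $\|e\|\le Ch^p$ and $\|\nabla e\|\le Ch^{p-1}$.*

*Proof.* The maps $f$ and $\hat f$ are Lipschitz and agree on the data, so they are everywhere within $Ch<1/4$ of each other. In each case, therefore, $e$ is a real $C^p$ function with $[e]_p\le C$ that vanishes on the data. By (4),
$$\|e\|\le h\|\nabla e\|\le Ch\|e\|^{1-1/p}.$$
This gives the first bound, and (4) then gives the second. ∎

**Definition.** A *stencil* of width $w\le1$ at $z\in\mathbb R^D$ is a finite family of points $z_i$ and weights $\lambda_i$ such that $|z_i-z|\le Cw$, $\sum_i|\lambda_i|\le C$, and $\sum_i\lambda_iP(z_i)=P(z)$ for every polynomial $P$ of degree less than $q$.

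If the derivatives of order $q$ of $g$ are bounded by a constant within distance $Cw$ of $z$, Taylor's theorem gives
$$\Big|\sum_i\lambda_ig(z_i)-g(z)\Big|\le Cw^q.\tag{5}$$

**Lemma A.2 (Approximate maximum principle).** *Let $u:\mathbb T^d\to\mathbb R$ satisfy $[u]_q\le2$, and let $F:\mathbb T^D\to\mathbb T^d$ satisfy $[F]_p\le C$. Every stencil of width $w$ satisfies*
$$\sum_i\lambda_i\,u(F(z_i))\le\max u+Cw^q+Cw^{p+1}\|u\|^{1-2/q}.$$

*Proof.* Let $M$ be the largest operator norm of the Hessian of $u$. By (4), $M\le C\|u\|^{1-2/q}$. If $M=0$, then $u$ is constant and the claim holds. So assume $M>0$.

Let $z$ be the center of the stencil, and put $y=F(z)$ and $\Gamma=\max u-u(y)$. Since
$$\max u\ge u\big(y+\nabla u(y)/M\big)\ge u(y)+\frac{|\nabla u(y)|^2}{2M},$$
we have $|\nabla u(y)|\le\sqrt{2M\Gamma}$.

Let $P$ be the Taylor polynomial of $F$ at $z$ of degree $p-1$. All derivatives of $P$ are bounded by a constant near $z$, so (5) applies to $u\circ P$:
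$$\sum_i\lambda_iu(P(z_i))\le u(y)+Cw^q.$$
The points $F(z_i)$ and $P(z_i)$ are within $Cw^p$ of each other and within $Cw$ of $y$. On the segment between them, $|\nabla u|\le\sqrt{2M\Gamma}+CMw$. Therefore
$$\sum_i\lambda_iu(F(z_i))\le\max u-\Gamma+Cw^q+Cw^p\sqrt{M\Gamma}+CMw^{p+1}.$$
Finally, $Cw^p\sqrt{M\Gamma}-\Gamma\le C^2Mw^{2p}/4$, and $w^{2p}\le w^{p+1}$. ∎

*Proof of Theorem 3.1.* We may assume that $n$ is large, because $n\ge k\ge C_0\log n$.

**The anchored transitions.** A union bound over a grid shows that the first half is $Ch$-dense with probability at least $1-1/(2n)$. Condition on such a first half, and define
$$\tilde f(s,b)=f(s,b)+\hat f(s,0)-\hat f(s,b),$$
with $\tilde r$ defined in the same way. Then $\tilde V_i=\tilde r(z_i)+\gamma V(\tilde f(z_i))$ and $[\tilde f]_p\le C$. Put
$$E(s,b)=V^\pi(s)-\tilde r(s,b)-\gamma V^\pi(\tilde f(s,b)).$$
The Bellman equation gives $E(s,0)=0$, and $[E]_p\le C$ because $p\le q$. With $e=f-\hat f$, we have $\tilde f(s,b)-f(s,0)=e(s,b)-e(s,0)$, and likewise for the reward. Lemma A.1 therefore gives
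$$|E|\le C\tau h^{p-1}\quad\text{on every box.}\tag{6}$$

**The regression weights.** Fix a box $B$. Let the vector $\phi$ be a basis of the regression space that is orthonormal under the uniform law on $B$ and includes the constant function $1$. By rescaling, $|\phi|\le C$ on $B$. Put
$$\Sigma=\frac1k\sum_{z_i\in B}\phi(z_i)\phi(z_i)^\top,\qquad \hat v=\frac1k\sum_{z_i\in B}\phi(z_i)E(z_i),\qquad \Delta=\sqrt{\frac{\log n}{k}} .$$
Let $v$ be the average of $\phi E$ over $B$. There are at most $n$ boxes. By Bernstein's inequality and a union bound, with probability at least $1-1/(2n)$ all of them satisfy
$$\|\Sigma-I\|_{\rm op}\le C\Delta\le\tfrac12,\qquad |\hat v-v|\le C\Delta\sup_B|E|.\tag{7}$$
In particular, each box contains at most $2k$ points.

The least-squares fit at $(x,0)\in B$ is a weighted sum of the responses, with weights
$$\lambda_i=k^{-1}\phi(x,0)^\top\Sigma^{-1}\phi(z_i).$$
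These weights reproduce the regression space, and $\sum_i|\lambda_i|\le C$ by (7). They therefore form a stencil of width $w$ at $(x,0)$.

**The true value is consistent.** Let $\Pi$ be the orthogonal projection in $L^2(B)$ onto the regression space. Since $\operatorname{Res}_{V^\pi}(x)=\phi(x,0)^\top\Sigma^{-1}\hat v$ and $(\Pi E)(x,0)=\phi(x,0)^\top v$, (7) gives
$$\big|\operatorname{Res}_{V^\pi}(x)-(\Pi E)(x,0)\big|\le C\Delta\sup_B|E|.$$
The projection factors as $\Pi_s\Pi_b$, and each factor is bounded in the supremum norm. The factor $\Pi_b$ fixes polynomials in $b$ of degree less than $p$. Since $E(s,0)=0$, Taylor's theorem gives $|(\Pi_bE)(s,0)|\le C\tau^p$. Hence
$$\|\operatorname{Res}_{V^\pi}\|\le C\tau^p+C\Delta\max_B\sup_B|E|.\tag{8}$$
By (6), this is at most $\xi$ when $C_0$ is large.

**Every consistent critic is accurate.** Let $u=\hat V-V^\pi$, so that $[u]_q\le2$. Subtracting the two residuals shows that the stencil at every $(x,0)$ satisfies
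$$\Big|\sum_i\lambda_i\big(u(s_i)-\gamma u(\tilde f(z_i))\big)\Big|\le2\xi .$$
After changing the sign of $u$ if necessary, choose $x$ with $u(x)=\|u\|$. Apply (5) to the first part of the sum and Lemma A.2 to the second. This gives
$$(1-\gamma)\|u\|\le C(\xi+w^q)+Cw^{p+1}\|u\|^{1-2/q}.\tag{9}$$
One of the two terms on the right is at least half of the left side. The two cases give the two terms of (1). ∎

## B Sample Complexity Theorem

### B.1 Upper Bound

Let each half have size $n=\lceil C_1N\Lambda\rceil$. Since $N\le\eta^{-D}$, we can make $n/\log n$ exceed any fixed multiple of $N$ by taking $C_1$ large. We choose $c_1$ first and $C_1$ second.

Suppose $p>q$. Then $\ell=\ell_0=h_*$, and the first half is $c_1\ell_0$-dense with probability at least $3/4$. By Lemma A.1, $V^\pi$ then satisfies the model's Bellman equation up to $Cc_1\eta$. The model's Bellman operator is a $\gamma$-contraction, so its fixed point is within $Cc_1\epsilon$ of $V^\pi$.

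Suppose $p\le q$. In Theorem 3.1 we have $h\le h_*$, and we use (3) to check the remaining conditions.

- If $m=0$, then $N\ell^d=1$. So $k\ge C_0\log n$, and $\xi=0$.
- If $m=1$, then $N\ell^d\tau_0=1$. So $k\ge C_0\log n$, and both $\tau^p$ and $\tau h^{p-1}$ are at most $c_1\eta$.
- If $m\ge2$, then $N\ell^d\ell_0^m=(\ell_0/\tau_0)^2$. So $k\ge C_0(\ell_0/\tau_0)^2\log n$. Hence $\tau^p\le c_1\eta$ and $\tau h^{p-1}\Delta\le c_1\tau_0h_*^{p-1}=c_1\eta$.

In every case $\xi\le Cc_1\eta$. Also $w^q\le2c_1\eta$ and $w^{p+1}\le2c_1\epsilon^{2/q}(1-\gamma)$. The right side of (1) is therefore at most $Cc_1\epsilon$, which is at most $\epsilon$ for small $c_1$. ∎

### B.2 A Value Function Generated by a Small Region

Identify each torus with the unit cube centered at the origin. In any dimension, let $\chi$ be a fixed smooth function with $0\le\chi\le1$, equal to $1$ on $|x|\le1$ and to $0$ on $|x|\ge2$. We take $\epsilon_0$ so small that all lengths introduced below are less than $1/20$.

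**Lemma B.1.** *For every sufficiently large constant $A$ and every $\epsilon\le\epsilon_0(A)$, there are a radius $L\in[A\ell,A^2\ell]$, a map $F:\mathcal S\to\mathcal S$, and functions $U,R$ on $\mathcal S$ such that:*

1. *$[F]_p\le2$ and $[U]_q\le1$;*
2. *$U=R+\gamma U\circ F$ and $U(0)=3\epsilon$;*
3. *$R(s)=0$ for $|s|\ge L$, and $\|\partial^\alpha R\|\le C\eta L^{-|\alpha|}$ for $|\alpha|\le p$, with $C$ independent of $A$.*

*Proof.* Let $\rho=C_2\epsilon^{1/q}$, where $C_2\ge1$ is large enough that the function
$$U_\rho(s)=3\epsilon\,\big(1-|s|^2/\rho^2\big)_+^{\,q+1}$$
satisfies $[U_\rho]_q\le1$. Note that $\ell_2\le\ell_1$ implies $p<q$, because $\ell_2\ge\eta^{1/(p+1)}$.

**Drift construction.** Suppose $\ell_2\le\ell_1$ and $A\ell_2\le\rho$. Take $L=A\ell_2$ and $U=U_\rho$. Define
$$\kappa=\gamma^{-1/(q+1)}-1,\qquad \zeta(s)=\chi(s/\rho)\big(1-\chi(2s/L)\big).$$
Then $\kappa\le2(1-\gamma)$. The cutoff $\zeta$ equals $1$ for $L\le|s|\le\rho$ and vanishes unless $L/2<|s|<2\rho$. Put
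$$\psi(s)=\kappa\zeta(s)\Big(1-\frac{\rho^2}{|s|^2}\Big),\qquad F(s)=s\sqrt{1+\psi(s)},$$
with $\psi=0$ wherever $\zeta=0$.

On the support of $\zeta$ we have $|\partial^\alpha\zeta|\le C|s|^{-|\alpha|}$, and so
$$|\partial^\alpha\psi(s)|\le C\kappa\rho^2|s|^{-2-|\alpha|}.$$
Moreover $\kappa\rho^2\le C\ell_2^{p+1}=C(L/A)^{p+1}$. Thus $\kappa\rho^2|s|^{-2}\le CA^{-p-1}$ on this support, and $|\psi|\le1/2$ for large $A$. For $|\alpha|\le p$, the chain and product rules now give
$$|\partial^\alpha(F(s)-s)|\le C\kappa\rho^2|s|^{-1-|\alpha|}\le CA^{-p-1}.$$
So $F$ is a smooth map of the torus, and $[F]_p\le2$ for large $A$.

A direct calculation gives
$$\rho^2-|F(s)|^2=\big(1+\kappa\zeta(s)\big)\big(\rho^2-|s|^2\big).\tag{10}$$
Hence $U\circ F=(1+\kappa\zeta)^{q+1}U$, and we set
$$R=U-\gamma U\circ F=U\cdot\big(1-\gamma(1+\kappa\zeta)^{q+1}\big).$$
The first factor vanishes for $|s|\ge\rho$, and the second vanishes for $L\le|s|\le\rho$. For $0\le j\le p$, their derivatives of order $j$ are at most $C\epsilon L^{-j}$ and $C(1-\gamma)L^{-j}$, respectively. This proves property 3.

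**Jump construction.** In the remaining cases, either $\ell=\ell_1$, or $\ell=\ell_2$ and $\ell_1\le\epsilon^{1/q}\le\rho<A\ell$. So $L=A\ell_1$ lies in $[A\ell,A^2\ell]$. Take
$$F\equiv0,\qquad R(s)=3\eta\,\chi(2s/L),\qquad U=R+3\gamma\epsilon .$$
Properties 2 and 3 are immediate. Property 1 holds for large $A$ because $[U]_q\le C\eta L^{-q}\le CA^{-q}$. ∎

### B.3 Lower Bound

Take $F,R,U,L$ from Lemma B.1, and let the dynamics be $f(s,a)=F(s)$. In this subsection, put
$$\tau=A\ell_0,\qquad h=Ah_*,\qquad \Phi(s,b)=R(s)\chi(b/\tau).$$
Since $\tau\le L$, all derivatives of $\Phi$ up to order $p$ are at most $C\eta\tau^{-p}=CA^{-p}$. Fix $A$ so large that $[\Phi]_p\le1/2$ in the original coordinates $(s,a)$. From now on, constants may depend on $A$.

Suppose the buffer has $n\le c_2N/\Lambda^2$ transitions, where $c_2$ is small.

If $m=0$, compare the rewards $0$ and $R$. The values at the origin are $0$ and $3\epsilon$. The observations coincide unless some $|s_i|<L$, which has probability at most $CnL^d\le Cc_2$. So no estimator succeeds with probability $3/4$ on both.

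For $m\ge1$, we hide $\Phi$ behind a random reward that vanishes on the policy's actions.

**The random reward.** Let $J=p+D+1$, and define a Hilbert norm on functions on $\mathbb T^D$ by
$$\|\Psi\|_{\mathcal H}^2=h^{-D}\sum_{|\alpha|\le J}h^{2|\alpha|}\|\partial^\alpha\Psi\|_{L^2}^2 .$$
The real trigonometric basis $(e_\nu)_{\nu\in\mathbb Z^D}$ is orthogonal for this norm, and $\|e_\nu\|_{\mathcal H}^2$ is within constant factors of $h^{-D}(1+h|\nu|)^{2J}$. Let
$$G=\sum_\nu X_\nu\,e_\nu/\|e_\nu\|_{\mathcal H},$$
where the $X_\nu$ are independent standard Gaussian vectors in $\mathbb R^m$, independent of the points $z_i$. Since $J-p>D$, the series converges in $C^p$ almost surely.

We have $h^D\sum_\nu(1+h|\nu|)^{2(p+1-J)}\le C$. So for $|\alpha|\le p$, each coordinate of $h^{|\alpha|}\partial^\alpha G$ has variance at most $C$, and its increments have standard deviation at most $C|z-z'|/h$. Dudley's entropy bound then shows that its expected supremum norm is at most $C\sqrt{\log(1/h)}\le C\sqrt\Lambda$. Define
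$$g(s,b)=\sigma\,\chi\Big(\frac b{2h}\Big)\Big\langle\frac bh,\,G(s,b)\Big\rangle,\qquad \sigma=\frac{c\,h^p}{\sqrt\Lambda}.$$
For small $c$, Markov's inequality gives $[g]_p\le1/2$ in the original coordinates with probability at least $0.99$.

We compare the rewards $g$ and $g+\Phi$. Their on-policy restrictions are $0$ and $R$, so their value functions are $0$ and $U$. With probability at least $0.99$, both MDPs lie in $\mathcal M_{p,q}$. A successful estimator of $V^\pi(0)$ would therefore give a test with both error probabilities at most $0.26$. It suffices to show that the two laws of the data are at total variation distance less than $0.48$.

**A good event for the sample points.** Let $\mathcal E$ be the event that:

- no $i$ has both $|s_i|\le L$ and $|b_i|<\tau_0$; and
- all distances between distinct points $z_i$ are at least $h^{D+1}$.

By (3), $nh^D\Lambda\le Cc_2$ and $nL^d\tau_0^m\le Cc_2$. Since $D\ge2$,
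$$\Pr(\mathcal E^c)\le CnL^d\tau_0^m+Cn^2h^{D(D+1)}\le Cc_2 .$$

**Absorbing $\Phi$ into the Gaussian field.** Condition on sample points in $\mathcal E$. Define
$$\varphi_i(z)=\chi\Big(\frac{z-z_i}{h}\Big)\prod_{j\ne i:\ |z_j-z_i|\le2h}\Big(1-\frac{\langle z-z_i,\,z_j-z_i\rangle}{|z_j-z_i|^2}\Big).$$
Then $\varphi_i(z_i)=1$, and $\varphi_i(z_j)=0$ for $j\ne i$. Let $\mathcal I=\{i:|s_i|\le L,\ \tau_0\le|b_i|\le2\tau\}$. On $\mathcal E$, this set contains every $i$ with $\Phi(z_i)\ne0$. Put
$$\Psi=\sum_{i\in\mathcal I}v_i\varphi_i,\qquad v_i=\frac{h\,\Phi(z_i)}{\sigma}\,\frac{b_i}{|b_i|^2}\in\mathbb R^m .$$
Since $\tau\le h$, replacing $G$ by $G+\Psi$ adds exactly $\Phi(z_i)$ to every observed reward.

By the Cameron–Martin formula, the Kullback–Leibler divergence between the laws of $G+\Psi$ and $G$ is $\frac12\|\Psi\|_{\mathcal H}^2$, where the squared norm is summed over coordinates. The conditional divergence between the two laws of the data is at most this amount.

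**Bounding the divergence.** At each point $z$, the quantity
$$\sum_{|\alpha|\le J}h^{|\alpha|}|\partial^\alpha\varphi(z)|/\alpha!$$
is submultiplicative in $\varphi$, by the Leibniz rule. On the support of $\varphi_i$, it is at most $C$ for the cutoff and at most $Ch/|z_j-z_i|$ for the factor indexed by $j$. The support has volume at most $Ch^D$, so $\|\varphi_i\|_{\mathcal H}$ is at most a constant times the product of these bounds.

The functions $\varphi_i$ and $\varphi_j$ are orthogonal unless $|z_i-z_j|\le4h$. If $z_i$ has $n_i$ such neighbors, then
$$\|\Psi\|_{\mathcal H}^2\le\sum_{i\in\mathcal I}(1+n_i)\,|v_i|^2\|\varphi_i\|_{\mathcal H}^2.$$
Now $1+n_i\le2^{n_i}$. Also $|v_i|^2\le C\Lambda\tau_0^2/|b_i|^2$, because $|\Phi|\le C\eta$ and $\tau_0=\eta h_*^{1-p}$. For a large constant $C_3$, we obtain
$$\|\Psi\|_{\mathcal H}^2\le C\Lambda\sum_{i\in\mathcal I}\frac{\tau_0^2}{|b_i|^2}\prod_{j:\ h^{D+1}\le|z_j-z_i|\le4h}\Big(\frac{C_3h}{|z_j-z_i|}\Big)^2 .\tag{11}$$

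We take the expectation of the right side over all sample points, without conditioning on $\mathcal E$. Since $D\ge2$,
$$\int_{h^{D+1}\le|z|\le4h}(C_3h/|z|)^2\,dz\le Ch^D\Lambda .$$
Given $z_i$, the product in (11) therefore has expectation at most $(1+Ch^D\Lambda)^n\le C$. In addition,
$$\int_{\tau_0\le|b|\le2\tau}\frac{\tau_0^2}{|b|^2}\,db\le
\begin{cases}2\tau_0,&m=1,\\ C\Lambda\,\tau_0^2\,\ell_0^{m-2},&m\ge2.\end{cases}$$
Using (3), we conclude that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\Psi\|_{\mathcal H}^2\big]\le C\Lambda^2\,n\,\ell^d\,\tau_0^\mu\,\ell_0^{m-\mu}=C\Lambda^2n/N\le Cc_2 .$$
By Pinsker's and Jensen's inequalities, the total variation distance is at most $Cc_2+C\sqrt{c_2}$. This is less than $0.48$ for small $c_2$. ∎

**Remark (known rewards).** The upper bound is unaffected if the reward is known, as it is in Feinberg et al. (2018). For $d\ge2$, the lower bound holds for one fixed smooth reward, with $d-1$ in place of $d$. Given an MDP $(f,r)$ from the construction above in dimension $d-1$, append a state coordinate $x$. Use the reward $c\sin(2\pi x)$ and the update $x'=(2\pi)^{-1}\arcsin(c\,r(s,a))$. The value function becomes $c\sin(2\pi x)+\gamma c^2V^\pi(s)$. For small $c$, all derivative bounds hold, and the data carry the same information as before.

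### B.4 Proof of Corollary 4.2

For $2\le p<q$ we have $\ell\ge\eta^{1/(p+1)}$. So (2) gives
$$N_{p,q}\le\eta^{\,d\theta/(p(p+1))}N_{p,2}.$$
Next, $\theta\ge\theta':=D/(d+mp)$ and $\ell\ge\epsilon^{1/q}(1-\gamma)^{1/3}$. Hence
$$N_{p,q}\le\big(\ell^{-d}\eta^{-m}\big)^{\theta'}\le\big((1-\gamma)^{d/6}N_{1,q}\big)^{\theta'}.$$
If $m=0$, then $\theta'=1$ and the claim follows. If $m\ge1$, it follows from $\theta'<1$ and $N_{1,q}\ge1/\eta$. ∎

## C Oracle Rollout Theorem

**Upper bound.** The first step of each rollout is an on-policy transition. So the case $m=0$ of Theorem 4.1 gives $n_H^*\le C\ell_2^{-d}\Lambda$.

For the other term in $L_H$, choose any $\hat V$ with $[\hat V]_q\le1$ that equals its exact $H$-step expansion at every $s_i$. The function $V^\pi$ is one such choice. The error $u=\hat V-V^\pi$ satisfies $|u(s_i)|\le\gamma^H\|u\|$ for every $i$.

Suppose the states $s_i$ are $w$-dense. The gradient of $u$ vanishes where $|u|$ is largest. By (4), some $s_i$ therefore has $|u(s_i)|\ge\|u\|-Cw^2\|u\|^{1-2/q}$. Hence
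$$\|u\|\le C\Big(\frac{w^2}{1-\gamma^H}\Big)^{q/2}.$$
This is at most $\epsilon$ for $w=c\,\epsilon^{1/q}\sqrt{1-\gamma^H}$. With probability at least $3/4$, a sample of size $Cw^{-d}\Lambda$ is $w$-dense.

**Lower bound.** Recall that $\ell_2\le\ell_1$ implies $p<q$. Suppose first that $A\ell_2\le\rho$. Use the drift construction of Lemma B.1, and compare the rewards $0$ and $R(s)$. Both MDPs lie in $\mathcal M_{p,q}$, since $[R]_p\le CA^{-p}\le1$.

By (10), one step decreases $|s|^2$ by at most $\kappa\rho^2$, and a trajectory that starts at $|s|\ge\rho$ stays in that region. So a rollout sees only zero rewards whenever its starting state satisfies
$$|s|^2\ge L^2+\rho^2\min(1,H\kappa).$$
Since $\min(1,H\kappa)\le C(1-\gamma^H)$, the right side is at most $CL_H^2$.

If instead $A\ell_2>\rho$, take $F$ to be the identity, $U=U_\rho$ and $R=(1-\gamma)U$. A rollout then sees only zero rewards unless it starts within distance $\rho\le AL_H$ of the origin.

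In both cases the two MDPs produce identical data with probability at least $1-CnL_H^d$, while their values at the origin differ by $3\epsilon$. No estimator can succeed on both when $n\le cL_H^{-d}$. ∎

## D Noisy Data Theorem

**Lower bound.** Use the deterministic dynamics $F$ and the rewards $0$ and $\Phi$ from Sec. B.3. The divergence between the two laws of the data is
$$\tfrac n2\|\Phi\|_{L^2}^2\le Cn\,\eta^2\ell^d\ell_0^m=Cn/N'.$$
The values at the origin differ by $3\epsilon$, so Pinsker's inequality shows that $n\ge cN'$ is necessary.

**Upper bound.** Define $\operatorname{Res}_V$ as in Sec. 3, but with the unanchored errors $V(s_i)-r_i-\gamma V(s_i')$. Take $w\in[c_1\ell,2c_1\ell]$, and take $\tau=c_1\ell_0$ if $m\ge1$. With $n=\lceil C_1N'\Lambda\rceil$ and $C_1$ large, we have $\Delta=\sqrt{\log n/k}\le c_1\eta$.

Let $\overline{\operatorname{Res}}_V$ be the same regression applied to the conditional means
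$$E_V(z_i)=V(s_i)-r(z_i)-\gamma\,\mathbb E_\omega V(f_\omega(z_i)).$$
The function $E_{V^\pi}$ vanishes at $b=0$ and has $[E_{V^\pi}]_p\le C$. The proofs of (7) and (8) therefore apply to it. With probability at least $1-1/n$, the regression weights are stencils and
$$\|\overline{\operatorname{Res}}_{V^\pi}\|\le C(\tau^p+\Delta).$$
Condition on such sample points.

We claim that, with probability at least $1-1/n$,
$$\sup_{[V]_q\le1}\|\operatorname{Res}_V-\overline{\operatorname{Res}}_V\|\le C\Delta.\tag{12}$$
It suffices to bound, for each box $B$ and each coordinate $\phi_j$ of $\phi$, the sum $k^{-1}\sum_{z_i\in B}\phi_j(z_i)Y_i$, where $Y_i$ is the observed error minus its conditional mean.

The reward noise contributes a Gaussian variable with variance at most $C/k$. The transition noise is unchanged when a constant is added to $V$. So we may assume that $V$ has mean zero, in which case its Sobolev norm in $W^{q,2}(\mathbb T^d)$ is at most $C$. Point evaluations are bounded on this Hilbert space because $q>d/2$.

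The supremum over $V$ of the transition part is therefore at most $C$ times the norm of a sum of at most $2k$ independent mean-zero vectors in the dual space, each of norm at most $C/k$. This sum has expected squared norm at most $C/k$. By McDiarmid's inequality, its norm exceeds $C\Delta$ with probability at most $n^{-3}$. A union bound proves (12).

It follows that $V^\pi$ is $\xi$-consistent for $\xi=C(\tau^p+\Delta)\le Cc_1\eta$. Return any $\xi$-consistent $\hat V$, and put $u=\hat V-V^\pi$. By (12), the stencil at every $(x,0)$ satisfies
$$\Big|\sum_i\lambda_i\big(u(s_i)-\gamma\,\mathbb E_\omega u(f_\omega(z_i))\big)\Big|\le C\xi .$$
Apply Lemma A.2 to each $f_\omega$ and average over $\omega$. This gives (9), and hence (1). As in Sec. B.1, the error is at most $Cc_1\epsilon$, which is at most $\epsilon$ for small $c_1$. ∎
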